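# Global Reference Tracking for Periodic Switching Affine Systems: When the Adjacency Assumption Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent theorem of Hanke, Liu and Stursberg guarantees tracking of periodic references for switching affine systems, provided that plant and reference occupy equal or adjacent polytopes at all times. This paper determines when that assumption can be removed. As in that theorem, the vector field is continuous after piecewise affine feedback. The control law is extended by a sampled correction. For partitions whose boundaries share an axis of codimension two, global exponential tracking is shown to be possible if and only if it is possible locally and the reference can be approached from one single equilibrium. This requires Hurwitz modes, an input that acts on the switching variables, and a Lyapunov condition only at boundaries on which the input has no influence. The test at the equilibrium is always passed in the plane. If the switching output is right-invertible, exact conditions for every convergence rate are derived for general polyhedral partitions. Finally, a single-input system of order four satisfies all hypotheses of the earlier theorem except adjacency, while no input achieves global tracking.

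**Keywords:** Switching systems · reference tracking · periodic solutions · Lyapunov functions · invariant zeros

## 1 Introduction

Switching affine systems are convenient models of oscillators, since they can be fitted to sampled cycles region by region. A fitted cycle is not necessarily attractive, so a controller is needed which makes the plant follow it. Ideally, this is guaranteed for every initial state.

The standard design [15] renders the controlled vector field continuous and imposes a common quadratic Lyapunov function, such that the convergence results of [10] apply. Piecewise quadratic incremental Lyapunov functions [16] and non-Euclidean norms [7] lead to other sufficient conditions. Hanke, Liu and Stursberg [8] assign one Lyapunov matrix to each polytope and couple only neighbors, under a dwell-time condition on the reference. Their Theorem 1 assumes, however, that the controlled state always lies in the polytope of the reference or in an adjacent one. This is a property of the unknown solution, and it fails from the outset for initial states in the other polytopes. Extending their relaxation to all polytopes leads back to a common Lyapunov function. Stability of the individual modes does not close the gap, since a continuous matching of two stable linear systems can be unstable [4].

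Exact conditions are known for a different task. Camlibel, Heemels and Schumacher [2, 3] and Thuan and Camlibel [13] characterize controllability or open-loop stabilizability for classes of continuous piecewise affine systems. They assume that the transfer matrix from the input to the switching variables is invertible or right-invertible. The partition in [8] has two switching variables, so this hypothesis excludes every single-input plant.

The present paper obtains global exponential tracking by adding a sampled correction to the control law of [8, 15]. Continuity after feedback is assumed throughout, and the contributions are as follows.

1. For the partition of [8], with Hurwitz modes and a weak condition on the input (Assumption 2), global tracking is equivalent to local tracking together with one test at one equilibrium (Theorem 2). No invertibility is needed.
2. Under the remaining hypotheses of [8], and for references with non-constant switching variables, this test replaces the adjacency assumption. It is always passed in the plane, and also if the input acts on the two switching variables with rank two. If all modes are Hurwitz and controllable and the reference enters the interior of a polytope, the dwell time and all Lyapunov inequalities can be dropped as well (Theorem 3).
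3. For right-invertible switching outputs and general polyhedral partitions, tracking with any prescribed rate is characterized exactly (Theorem 1).
4. The test cannot be omitted for single-input plants of order four, whatever controller is used (Proposition 1).

Several tools are borrowed. The reduction to the zero dynamics and the form of Condition 1 below follow [2, 13] and Brammer [1]. Feedback by sampling is in the spirit of [5]. Section 5 combines steering along paths of equilibria [6] with the enlargement of the set of input directions [9], and applies both to exponentially rescaled solutions.

Section 2 states the problem, and Section 3 constructs the controller. Sections 4 and 5 treat right-invertible and general plants, respectively. Section 6 contains examples, and Section 7 concludes.

## 2 Problem Description

Let $C\in\mathbb R^{n_y\times n_x}$ have full row rank. Let $Y_1,\dots,Y_{n_P}$ be closed convex polyhedra which cover $\mathbb R^{n_y}$ and have non-empty, disjoint interiors. The state space is partitioned into the polytopes $P_i=\{x\mid Cx\in Y_i\}$, and boundary points are assigned by a fixed rule. The vector $y=Cx$ is the *switching output*.

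The partition is called a *fan* if $n_y=2$ and the $Y_i$ are cyclically ordered sectors with apex $0$ and angles below $\pi$. The boundary between $P_{i-1}$ and $P_i$ then lies in a hyperplane $C_ix=0$, and $\ker C$ is called the *axis*. After a shift of the origin, the partition in [8] is a fan. Its half-open polytopes do not contain the axis, so the references in [8] avoid it.

Plant and reference are governed by:

$$\dot x_c=A_ix_c+b_i+Bu_c\ \ (x_c\in P_i),\qquad \dot x_r=A_jx_r+b_j+Bu_r\ \ (x_r\in P_j).\tag{1}$$

The reference is periodic with period $T>0$, which includes constant references. All inputs are measurable and locally bounded. The following continuity condition from [8, 15] is in force throughout.

**Assumption 1.** Gains $K_i,w_i$ are given such that the map $f(x):=M_ix+m_i$, $x\in P_i$, is continuous, where $M_i:=A_i+BK_i$ and $m_i:=b_i+Bw_i$.

The control law is:

$$u_c=u_r+K_ix_c+w_i-(K_jx_r+w_j)+\nu,\qquad x_c\in P_i,\ x_r\in P_j.\tag{2}$$

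For $\nu=0$ this is the law of [8, 15], while any input can be written in this form with a suitable correction $\nu$. The error $z:=x_c-x_r$ satisfies:

$$\dot z=f(x_r(t)+z)-f(x_r(t))+B\nu.\tag{3}$$

**Definition 1 (Trackability).** For $\gamma\ge0$, the reference is *$\gamma$-trackable* if constants $c>0$ and $\gamma'>\gamma$ exist such that every $z(0)$ admits a correction with:

$$\|z(t)\|+\|\nu(t)\|\le c\,e^{-\gamma't}\|z(0)\|,\qquad t\ge0.$$

It is *locally* $\gamma$-trackable if this holds for all small $z(0)$. For $\gamma=0$ the prefix is omitted. The reference is *approachable from $x_0$* if some correction yields $z(t)\to0$ for $x_c(0)=x_0$. □

Theorem 1 of [8] considers a fan and $\nu=0$. It requires that the reference dwells in each visited polytope for at least $T_{min}$, and that $Q_i\succ0$ and $\rho,\sigma>0$ exist with:

$$M_k^\top Q_i+Q_iM_k\prec-\sigma Q_i\quad(k=i-1,\,i,\,i+1),\qquad Q_i\preceq\rho\,Q_{i\pm1},\qquad \rho\,e^{-\sigma T_{min}}<1.\tag{4}$$

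It further requires that unions of two adjacent polytopes are convex, and that the *adjacency assumption* holds: $x_r(t)\in P_i$ implies $x_c(t)\in P_{i-1}\cup P_i\cup P_{i+1}$ for all $t\ge 0$. Its conclusion is $z(t)\to0$.

Some consequences of Assumption 1 are used below. The map $f$ has a global Lipschitz constant $\ell$. If two polytopes intersect, the intersection is invariant under shifts along $\ker C$, so their matrices agree on $\ker C$. Any two polytopes are linked by a chain of intersecting ones. Hence:

$$M_i=M_1+L_iC\ \text{ for some }L_i,\qquad f(x+x')=f(x)+M_1x'\ \text{ for }x'\in\ker C.\tag{5}$$

State feedback and output injection preserve the rank of a transfer matrix. Thus the rank of the rational matrix

$$G(s):=C(sI-M_1)^{-1}B$$

is unchanged if $M_1$ is replaced by any $M_i$ or $A_i$.

Finally, let $f^\infty(x):=\lim_{\alpha\to\infty}f(\alpha x)/\alpha$, and let $f'(x_0;x)$ be the directional derivative of $f$ at $x_0$. Both maps are $\ell$-Lipschitz and positively homogeneous in $x$, and each of their values is one of the vectors $M_ix$. For small $x$, one has $f(x_0+x)=f(x_0)+f'(x_0;x)$. The difference $f-f^\infty$ is bounded by $\max_i\|m_i\|$, since the derivative of $\alpha\mapsto f(\alpha x)/\alpha$ is piecewise of the form $-m_i/\alpha^2$. The same notation is used for other continuous piecewise affine maps.

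## 3 Construction of the Tracking Controller

### 3.1 The Sampled Correction

The *halving property* holds on a set $Z$ if constants $N_0,c_0$ exist such that every $z(0)\in Z$ admits an integer $1\le N\le N_0$ and a signal $\nu$ on $[0,NT]$ with:

$$\|\nu(t)\|\le c_0\|z(0)\|,\qquad \|z(NT)\|\le\tfrac12e^{-\gamma NT}\|z(0)\|.\tag{6}$$

This defines a feedback law. Starting with $t_0=0$, the controller measures $z(t_k)$, applies the associated signal in (2), and sets $t_{k+1}=t_k+NT$.

**Lemma 1.** *The reference is $\gamma$-trackable if and only if the halving property holds on $\mathbb R^{n_x}$, and the feedback law then realizes the bound of Definition 1. Local $\gamma$-trackability corresponds to the halving property on a ball around $0$. For small $\varepsilon$, the law retains a uniform exponential bound if a term of norm at most $\varepsilon\|z\|$ is added to (3).*

*Proof.* Necessity follows by choosing $N$ with $ce^{-(\gamma'-\gamma)NT}\le\frac12$. Conversely, periodicity gives $\|z(t_k)\|\le2^{-k}e^{-\gamma t_k}\|z(0)\|$ with $t_k\le kN_0T$. Between sampling times, Gronwall's inequality bounds $\|z(t)\|$ by a fixed multiple of $\|z(t_k)\|$. Thus $\gamma'=\gamma+\ln2/(N_0T)$ is attained. By the same inequality, the added term changes the factor $\frac12$ to $\frac12+O(\varepsilon)$. □

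A system with state $z$ is called *$\gamma$-steerable* if, for each $z(0)$ and $\varepsilon>0$, some input yields $e^{\gamma NT}\|z(NT)\|<\varepsilon$ for some integer $N\ge1$. Small and large errors are described by the two systems:

$$\dot z=f'(x_r(t);z)+B\nu,\tag{7}$$

$$\dot z=f^\infty(z)+B\nu.\tag{8}$$

**Lemma 2.** *(a) If (7) is $\gamma$-steerable, the reference is locally $\gamma$-trackable.*

*(b) If the reference is locally $\gamma$-trackable, (3) is $0$-steerable, and (8) is $\gamma$-steerable, then the reference is $\gamma$-trackable.*

*Proof.* Let (7) or (8) be $\gamma$-steerable. By continuous dependence and compactness, finitely many pairs $(N,\nu)$ suffice to bring every unit vector to a norm below $\frac14e^{-\gamma NT}$. Apply $\alpha\nu$ to (3), where $\alpha=\|z(0)\|$. Then $z/\alpha$ is driven by $\nu$, with the drift

$$h_\alpha(t,\cdot)=\big(f(x_r(t)+\alpha\,\cdot)-f(x_r(t))\big)/\alpha .$$

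These maps are $\ell$-Lipschitz and vanish at $0$. For each $t$, they converge locally uniformly to the drift of (7) as $\alpha\to0$, and to that of (8) as $\alpha\to\infty$. By dominated convergence and Gronwall's inequality, the solutions converge uniformly over the unit initial vectors. Hence (6) holds for all small errors in case (a), and for all large errors in case (b).

In case (b), a compact annulus remains. Each of its points can be steered into the ball of local trackability and then further until (6) holds with the factor $\frac14$. The same signal achieves the factor $\frac12$ on a neighborhood, and finitely many neighborhoods cover the annulus. Lemma 1 completes the proof. □

Outside a neighborhood of the reference, the controller thus stores only finitely many signals, up to scaling.

### 3.2 Uniqueness of Equilibria

The following fact is of a standard type, cf. [12]. A proof is included for completeness.

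**Lemma 3.** *If $\lambda\in\mathbb R$ and no $M_i$ has an eigenvalue in $[\lambda,\infty)$, then $x\mapsto\lambda x-f(x)$ is a homeomorphism of $\mathbb R^{n_x}$.*

*Proof.* The affine pieces of $\Phi_\theta(x)=\theta x+(1-\theta)(\lambda x-f(x))$, $\theta\in[0,1]$, have positive determinants and uniformly bounded inverses. The homotopy is therefore proper, and $\Phi_0$ has degree one.

Every value of $\Phi_0$ has finitely many preimages. Each preimage is a limit of points whose values avoid the image of the switching boundaries, and all preimages of such values count with sign $+1$. Hence every local degree is at least one, and each value has exactly one preimage. A proper continuous bijection of $\mathbb R^{n_x}$ is a homeomorphism. □

## 4 Reference Tracking with Right-Invertible Switching Output

In this section, the partition is arbitrary, $\gamma\ge0$ is fixed, and $\operatorname{rank}G=n_y$.

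### 4.1 Reduction to the Zero Dynamics

Let $S$ be the strongly reachable subspace [14], i.e., the limit of the increasing sequence:

$$S_0=\{0\},\qquad S_{k+1}=\operatorname{im}B+M_1(S_k\cap\ker C).$$

Since $M_1(S\cap\ker C)\subseteq S$, a matrix $M=M_1+LC$ with $MS\subseteq S$ exists. The matrix $C(sI-M)^{-1}B$ has rank $n_y$ and maps into the complexification of $CS$, so $CS=\mathbb R^{n_y}$. By (5), $f(x)=Mx+\varphi(Cx)$ holds with a continuous piecewise affine map $\varphi$.

Let $U\supseteq S$ be such that $U/S$ is the spectral subspace of $M$ on $\mathbb R^{n_x}/S$ for the eigenvalues with real part below $-\gamma$. Choose a surjective map $\Pi:\mathbb R^{n_x}\to\mathbb R^q$ with kernel $U$, and define $H$ and $g$ by:

$$\Pi M=H\Pi,\qquad g:=\Pi\varphi .$$

The eigenvalues of $H$ are invariant zeros of $(M,B,C)$, and they have real part at least $-\gamma$.

**Lemma 4.** *Let $\psi(t,\eta)$ be measurable in $t$ and uniformly Lipschitz in $\eta$, with $\psi(t,0)=0$. Then the set*

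$$D=\Big\{\int_0^\tau e^{-Ht}\,\Pi\psi(t,\eta(t))\,dt\ \Big|\ \tau>0,\ \eta\text{ bounded and measurable}\Big\}$$

*is convex. If $D=\mathbb R^q$, then $\dot z=Mz+\psi(t,Cz)+B\nu$ is $\gamma$-steerable.*

*Proof.* The integrals of an integrable vector function over all measurable subsets of an interval form a convex set (Lyapunov's theorem [11]). Extending two signals by zero to a common interval and switching between them thus yields every convex combination of their integrals.

Next, fix $\tau>0$ and consider $\dot\xi=M\xi+B\nu$ with $\xi(0)=0$. The pairs $(C\xi(\cdot),\xi(\tau))$ are dense in $L^2([0,\tau];\mathbb R^{n_y})\times S$. To see this, let $(h,s_0)$ in that space be orthogonal to all pairs, and solve $\dot\chi=-M^\top\chi-C^\top h$ with $\chi(\tau)=s_0$. Integration by parts gives $B^\top\chi\equiv0$. If $\chi(t)\perp S_k$ for all $t$, then for $s\in S_k\cap\ker C$:

$$0=s^\top\dot\chi=-(M_1s)^\top\chi .$$

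By induction, $\chi(t)\perp S$, so $s_0=0$. For all $s\in S$ it follows that $0=s^\top\dot\chi=-(Cs)^\top h$, and $CS=\mathbb R^{n_y}$ implies $h=0$.

Now let $D=\mathbb R^q$. Given $z(0)$, choose a compactly supported $\eta$ whose integral equals $-\Pi z(0)$. The solution of $\dot{\bar z}=M\bar z+\psi(t,\eta(t))$, $\bar z(0)=z(0)$, eventually lies in $U$. Hence $e^{\gamma\tau}\operatorname{dist}(\bar z(\tau),S)<\varepsilon$ holds for a large $\tau=NT$.

By density, $\nu$ can be chosen such that $\hat z=\bar z+\xi$ satisfies $e^{\gamma\tau}\|\hat z(\tau)\|<2\varepsilon$, with $C\hat z-\eta$ arbitrarily small in $L^2$. Then $\hat z$ solves the system of the lemma up to the residual $\psi(t,\eta)-\psi(t,C\hat z)$. Gronwall's inequality, whose constant is independent of $\nu$, shows that the exact solution satisfies $e^{\gamma\tau}\|z(\tau)\|<3\varepsilon$. □

The next lemma is the eigenvector argument underlying [1].

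**Lemma 5.** *Let $\mathcal W\subseteq\mathbb R^q$, and let some $p\ne0$ satisfy $p^\top e^{-Ht}w\le0$ for all $t\ge0$ and $w\in\mathcal W$. Then $H$ has a left eigenvector which annihilates $\mathcal W$, or a real one which is non-positive on $\mathcal W$.*

*Proof.* The vectors $p$ satisfying these inequalities form a closed convex cone $\mathcal K$, which is invariant under $e^{-H^\top t}$ for $t\ge0$. If $\mathcal K$ contains a line, then $\mathcal K\cap(-\mathcal K)$ is a non-zero $H^\top$-invariant subspace annihilating $\mathcal W$, and its complexification contains an eigenvector. Otherwise, $\mathcal K$ has a compact convex base. For large $s$, the invertible matrix $(sI+H^\top)^{-1}=\int_0^\infty e^{-st}e^{-H^\top t}dt$ maps $\mathcal K$ into itself. Brouwer's theorem provides an eigenvector in $\mathcal K$. □

### 4.2 Exact Conditions

With $y_r:=Cx_r$, consider the following conditions, which are void for $q=0$.

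- **Condition 1:** For every left eigenvector $p\in\mathbb C^q$ of $H$, the function $p^\top g$ is unbounded. If $p$ is real, it is unbounded from above.
- **Condition 2:** No $p\in\mathbb R^q\setminus\{0\}$ exists such that, for almost all $t\ge0$, the point $y_r(t)$ is a local maximizer of $y\mapsto p^\top e^{-Ht}g(y)$.

**Theorem 1.** *Let Assumption 1 hold and let $\operatorname{rank}G=n_y$. A periodic reference is $\gamma$-trackable if and only if Conditions 1 and 2 hold.*

*Proof. Sufficiency:* The systems (7), (3) and (8) have the form in Lemma 4, with $\psi(t,\eta)$ given by

$$\varphi'(y_r(t);\eta),\qquad \varphi(y_r(t)+\eta)-\varphi(y_r(t)),\qquad \varphi^\infty(\eta),$$

respectively. By Lemma 2, it suffices to show $D=\mathbb R^q$ for each of them. If this fails, convexity gives $p\neq0$ such that $p^\top D$ is bounded from above. Insert a signal which equals a constant $\alpha\eta$ on a bounded measurable set and vanishes elsewhere, divide by $\alpha$, and let $\alpha\to\infty$.

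For (7), this yields $p^\top e^{-Ht}g'(y_r(t);\eta)\le0$ for almost all $t$, first for all rational $\eta$ and then for all $\eta$. Since $g$ is piecewise affine, $y_r(t)$ is a local maximizer, which contradicts Condition 2.

For (3) and (8), it yields $p^\top e^{-Ht}g^\infty(\eta)\le0$ for all $t\ge0$ and $\eta$. Since $g-g^\infty$ is bounded, Lemma 5 with $\mathcal W=g^\infty(\mathbb R^{n_y})$ contradicts Condition 1.

*Necessity:* Let the reference be $\gamma$-trackable. For a real $p\ne0$, fix $\bar z$ with $p^\top\Pi\bar z=-1$, and take the solutions from Definition 1 with $z(0)=\alpha\bar z$, $\alpha>0$. The function $\omega(t)=p^\top e^{-Ht}\Pi z(t)$ satisfies $\omega(0)=-\alpha$. Since $e^{-\gamma't}\|e^{-Ht}\|\to0$, a time $\tau$ independent of $\alpha$ exists with $|\omega(\tau)|\le\alpha/2$. Integrating $\dot\omega$ gives:

$$\frac1\alpha\int_0^\tau p^\top e^{-Ht}\big(g(y_r+Cz)-g(y_r)\big)\,dt\ \ge\ \frac12\qquad\text{for all }\alpha>0.\tag{9}$$

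If Condition 1 fails, let $p$ be the violating real eigenvector, or a non-zero real or imaginary part of an eigenvector for which the function is bounded. The integrand is then bounded from above independently of $\alpha$, and (9) fails as $\alpha\to\infty$.

If Condition 2 fails for $p$, note that $\|Cz(t)\|=O(\alpha)$. The integrand divided by $\alpha$ is uniformly bounded, and for almost every $t$ it is non-positive once $\alpha$ is small. By Fatou's lemma, (9) fails as $\alpha\to0$. □

**Remark 1.** The image of $g^\infty$ is a finite union of polyhedral cones, so Condition 1 amounts to finitely many linear feasibility problems on the eigenspaces of $H$. Let $\Gamma_i$ be the slope of $g$ on $Y_i$, and suppose that the reference spends zero time on the boundaries. By analyticity of $p^\top e^{-Ht}\Gamma_i$, Condition 2 is then equivalent to controllability of $(H,[\Gamma_{i_1}\cdots\Gamma_{i_k}])$, where $i_1,\dots,i_k$ are the polytopes whose interiors are visited. □

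**Corollary 1.** *Let Assumption 1 hold, let $\operatorname{rank}G=n_y$, and let all eigenvalues of all $M_i$ have real part below $-\gamma$. Suppose that the reference is constant, or enters the interior of a polytope, or that the partition is a fan whose axis the reference avoids. Then the reference is $\gamma$-trackable.*

*Proof.* If $p^\top H=\lambda p^\top$ with $p\neq 0$, then $v=\Pi^\top p\ne0$ satisfies:

$$p^\top g(Cx)=v^\top(f(x)-\lambda x).$$

Two facts follow.

(i) If $p$ is real, Lemma 3 shows that this function is open and onto $\mathbb R$. Thus $p^\top g$ is unbounded from above and has no local maximizer.

(ii) Neither $p^\top g^\infty$ nor any $p^\top g'(y;\cdot)$ vanishes identically. Otherwise, the kernels of the rows $v^\top(M_i-\lambda I)$ would cover $\mathbb R^{n_x}$. One row would then be zero, and $\lambda$ would be an eigenvalue of some $M_i$.

These facts give Condition 1. Suppose that Condition 2 fails for $p$. Then a point $y$ exists with:

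$$p^\top e^{-Ht}g'(y;\eta)\le0\qquad\text{for all }t\ge0\text{ and all }\eta.$$

Indeed, if the reference enters the interior of $P_i$, then $p^\top e^{-Ht}\Gamma_i$ vanishes on an interval and hence everywhere. In the other cases, $y_r$ is constant or stays on one open ray of the fan, so $g'(y_r(t);\cdot)$ does not depend on $t$. Lemma 5 now contradicts (i) or (ii). □

## 5 Reference Tracking with General Input Matrices

From now on, the partition is a fan, and $G$ may have rank one. Here $f(x)=f^\infty(x)+f(0)$ holds, with $f^\infty(x)=M_ix$ on $P_i$. A point $x^*$ with $f(x^*)\in\operatorname{im}B$ is called a *controlled equilibrium*.

**Assumption 2.** All $M_i$ are Hurwitz, and $G\not\equiv0$. For each $i$ with $C_i(sI-M_i)^{-1}B\equiv0$, the matrices $M_{i-1}$ and $M_i$ have a common quadratic Lyapunov function.

Controlled equilibria then exist by Lemma 3. The last requirement concerns only boundaries on which the input has no influence, and it is implied by (4).

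### 5.1 Steering to an Equilibrium

Fix $\beta>0$ such that the Hurwitz and Lyapunov properties in Assumption 2 persist for the matrices $M_i+\beta I$. For $d\in\mathbb R^{n_x}$, put $G_d(s):=C(sI-M_1)^{-1}d$. Call $d$ *admissible* if $G_d\not\equiv0$, and if $C_i(sI-M_i)^{-1}d\not\equiv0$ for each $i$ with $C_i(sI-M_i)^{-1}B\not\equiv0$. Only finitely many proper subspaces of $\operatorname{im}B$ are excluded, so $\operatorname{im}B$ contains an admissible vector.

For $\lambda>-\beta$ and $a\in\mathbb R^{n_x}$, consider the auxiliary system with scalar input $\mu$:

$$\dot x=f^\infty(x)-\lambda x+a+d\mu.\tag{10}$$

By Lemma 3, it has a unique equilibrium $\xi(\lambda,a)$ for $\mu=0$. This point is positively homogeneous in $a$. It is continuous in $(\lambda,a)$, being unique and locally bounded. Uniqueness and (5) also give:

$$C\xi(\lambda,a)=0\iff G_a(\lambda)=0,\quad\text{in which case}\quad\xi(\lambda,a)=(\lambda I-M_1)^{-1}a.\tag{11}$$

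**Lemma 6.** *For admissible $d$ and $\bar\lambda>-\beta$, a number $\delta>0$ exists with the following property. If $|\lambda-\bar\lambda|<\delta$ and $\xi=\xi(\lambda,a)$ lies off the axis, then (10) can be driven asymptotically to $\xi$ from every state within distance $\delta\|C\xi\|$ of $\xi$.*

*Proof.* A constant $\kappa>0$ exists such that the ball of radius $\kappa\|C\xi\|$ around any point $\xi$ off the axis lies in some union $P_{i-1}\cup P_i$. On this ball, continuity gives $f^\infty(x)=M_{i-1}x+l_i\max(C_ix,0)$ with a vector $l_i$. Thus $z=x-\xi$ obeys:

$$\dot z=(M_{i-1}-\lambda I)z+l_i\big(\max(C_i\xi+C_iz,0)-\max(C_i\xi,0)\big)+d\mu.\tag{12}$$

It suffices to drive (12) to zero with $\|z(t)\|\le c\|z(0)\|$, where $c$ is independent of $\xi$ and of $\lambda$ near $\bar\lambda$. For $\delta<\kappa/c$, the solution then stays in the ball.

*Case 1:* $C_i(sI-M_i)^{-1}B\equiv0$. The drift of (12) is a convex combination of $(M_{i-1}-\lambda I)z$ and $(M_i-\lambda I)z$. The common Lyapunov function gives the claim with $\mu=0$.

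*Case 2:* $C_i(sI-M_i)^{-1}d\not\equiv0$. After scaling $z$ and $\mu$, only the three values $C_i\xi\in\{-1,0,1\}$ occur. For $\lambda=\bar\lambda$, each resulting system is the error equation of a bimodal plant with a constant reference. Its modes are Hurwitz, and its scalar switching output $C_ix$ is right-invertible. Corollary 1 applies, and the last part of Lemma 1 covers all $\lambda$ near $\bar\lambda$. □

Real zeros of $G_d$ are the values at which $\xi(\lambda,d)$ meets the axis, where Lemma 6 is not available. They are removed by the following construction. If $G_d(\lambda_0)=0$ with $\lambda_0>-\beta$, put $d':=(\lambda_0I-M_1)^{-1}d\in\ker C$. By (5), $d=(\lambda_0I-M_i)d'$ holds for every $i$. Hence:

$$C(sI-M_i)^{-1}d'=\frac{C(sI-M_i)^{-1}d}{\lambda_0-s}.$$

Thus $d'$ is admissible if $d$ is, and the order of the zero at $\lambda_0$ drops by one. Moreover, (5) shows:

$$\dot x'=f^\infty(x')+a+d'\mu,\quad \dot\theta=\lambda_0\theta-\mu,\quad x=x'+\theta d'\quad\Longrightarrow\quad\dot x=f^\infty(x)+a+d\,\theta.\tag{13}$$

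Let $\mathcal R(d)$ be the closure of the set reachable from $0$ for $\dot x=f^\infty(x)+d\mu$. It is a closed cone, it is forward invariant under this system, and $\mathcal R(-d)=\mathcal R(d)$.

**Lemma 7.** *For admissible $d$ and every $\lambda>-\beta$, the points $\xi(\lambda,\pm d)$ belong to $\mathcal R(d)$.*

*Proof.* If $x(t)$ solves (10) with $a=d$, then $e^{\lambda t}x(t)$ solves the system defining $\mathcal R(d)$, with input $e^{\lambda t}(1+\mu)$. Hence the cone $\mathcal R(d)$ is also invariant under (10) with $a=d$. For $\lambda>\ell$ and $\mu=0$, this system is a Euclidean contraction, so $\xi(\lambda,d)\in\mathcal R(d)$.

Let $\lambda_0$ be the largest zero of $G_d$ in $(-\beta,\infty)$, or $\lambda_0=-\beta$ if there is none. The set of $\lambda>\lambda_0$ with $\xi(\lambda,d)\in\mathcal R(d)$ is relatively closed by continuity. It is also open. Indeed, if $\bar\lambda$ belongs to it and $\lambda$ is close to $\bar\lambda$, then (11) and Lemma 6 allow steering from $\xi(\bar\lambda,d)$ to $\xi(\lambda,d)$. The set is therefore all of $(\lambda_0,\infty)$, and the same holds for $-d$.

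The proof continues by induction on the number of zeros of $G_d$ in $(-\beta,\infty)$, counted with order. The case without zeros is settled. Otherwise, continuity and (11) give $\pm d'=\xi(\lambda_0,\pm d)\in\mathcal R(d)$, so that $\mathbb Rd'\subseteq\mathcal R(d)$.

Apply (13) with $a=0$, $x'(0)=0$, and an arbitrary *final* value of $\theta$. The resulting solution $x$ starts in $\mathbb Rd'$ and thus stays in $\mathcal R(d)$. This proves:

$$\mathcal R(d')+\mathbb Rd'\subseteq\mathcal R(d).$$

Substitution into the equilibrium equation shows $\xi(\lambda,\pm d)=\pm d'+\xi(\lambda,\pm(\lambda_0-\lambda)d')$. The last term lies in $\mathcal R(d')$ by the induction hypothesis and homogeneity. □

**Lemma 8.** *For admissible $d$ and any $a$, the system $\dot x=f^\infty(x)+a+d\mu$ can be driven asymptotically to $x^*=\xi(0,a)$ from every initial state.*

*Proof.* Division of the state by a large $\alpha$ makes the initial state and the offset $a$ arbitrarily small. Lemma 7 and continuous dependence thus imply:

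(∗) For fixed $x(0)$, $\lambda>-\beta$ and $\varepsilon>0$, and for all large $\alpha$, the state can be steered to within $\varepsilon\alpha$ of $\alpha\,\xi(\lambda,d)$.

*Case 1:* $Cx^*=0$. By (5), $x-x^*$ obeys the system with $a=0$, so let $a=0$ and $x^*=0$. Choose $\lambda\in(-\beta,0)$ with $G_d(\lambda)\ne0$. By (∗), a state is reached to which Lemma 6 applies, for the equilibrium $\xi(\lambda,\alpha d)$. From this state, (10) with offset $\alpha d$ has a bounded solution $\tilde x$. Then $e^{\lambda t}\tilde x(t)$ is a solution of the given system for a suitable input, and it tends to zero.

*Case 2:* $Cx^*\ne0$. Put $x^*(\theta):=\xi(0,a+\theta d)$, the equilibrium for the constant input $\theta$, and take $\delta$ from Lemma 6 with $\bar\lambda=0$. Suppose that $Cx^*(\theta)\ne0$ on the closed interval between $0$ and $\theta_1$. Then every state within $\delta\|Cx^*(\theta_1)\|$ of $x^*(\theta_1)$ can be driven to $x^*$, by passing close to finitely many intermediate equilibria. It remains to reach such a state. This is done by induction on the order of the zero of $G_d$ at $0$.

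If $G_d(0)\ne0$, then (11) shows that $Cx^*(\theta)$ vanishes for at most one $\theta$. After replacing $d$ by $-d$ if necessary, it vanishes for no $\theta\ge0$. As $\alpha\to\infty$, the points $x^*(\alpha)/\alpha$ tend to $\xi(0,d)$, which lies off the axis. Hence (∗) provides the required state, with $\theta_1=\alpha$.

If $G_d(0)=0$, form $d'$ with $\lambda_0=0$. Then $x^*(\theta)=x^*+\theta d'$, and $Cx^*(\theta)=Cx^*$ for all $\theta$. By the induction hypothesis, the system with direction $d'$ has a solution $x'(t)\to x^*$ with $x'(0)=x(0)$. With $\theta(0)=0$, relation (13) gives a solution satisfying $x(t)-x^*(\theta(t))\to0$. The required state is reached at a finite time $t_1$, with $\theta_1=\theta(t_1)$. □

### 5.2 Guarantees for Global Convergence

**Theorem 2.** *Let the partition be a fan, let Assumptions 1 and 2 hold, and let $x^*$ be any controlled equilibrium. A periodic reference is trackable if and only if it is locally trackable and approachable from $x^*$. In this case, the law (2) with the sampled correction of Section 3.1 achieves global exponential tracking.*

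*Proof.* Necessity is immediate. For sufficiency, choose an admissible $d\in\operatorname{im}B$. Lemma 8 with $a=0$ shows that (8) is $0$-steerable.

Next, put $a=-f^\infty(x^*)$. Then $a-f(0)\in\operatorname{im}B$, so the system in Lemma 8 is the plant with a restricted input. Every initial state can therefore be brought arbitrarily close to $x^*$ at a multiple of $T$. From there, apply the correction which approaches the reference from $x^*$, up to a sufficiently large multiple of $T$. By periodicity and continuous dependence, (3) is $0$-steerable. Lemmas 2 and 1 complete the proof. □

The comparison with Theorem 1 of [8] is made by the following result.

**Theorem 3.** *Let the partition be a fan, let Assumption 1 hold, and let the periodic reference avoid the axis. Suppose that one of the following applies:*

- *(A) The reference has dwell time $T_{min}$, the inequalities (4) hold, and $Cx_r$ is not constant.*
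- *(B) All $M_i$ are Hurwitz, all pairs $(A_i,B)$ are controllable, and the reference enters the interior of a polytope.*

*Then $G\not\equiv0$, and the reference is trackable if and only if it is approachable from one controlled equilibrium. It is always trackable if $\operatorname{rank}G=2$ or $\operatorname{rank}B\ge n_x-1$, and in particular if $n_x=2$.*

*Proof.* Local trackability and Assumption 2 are verified first.

*Case (A):* The periodic reference has a positive distance from the axis. Hence some $r>0$ exists such that $x_r(t)\in P_i$ implies that the $r$-ball around $x_r(t)$ lies in $P_{i-1}\cup P_i\cup P_{i+1}$. For $\|z\|<r$, the drift of (3) is then a convex combination of $M_{i-1}z$, $M_iz$ and $M_{i+1}z$. As in [8], the function $V=z^\top Q_iz$ with $\nu=0$ decays at rate $\sigma$ and jumps by factors of at most $\rho$, where $\rho\ge1$. Thus:

$$V(t)\le\rho^{\,1+t/T_{min}}\,e^{-\sigma t}\,V(0).$$

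By (4), small initial errors never leave the $r$-ball and decay exponentially.

Suppose that $G\equiv0$. The reachable subspace of $(M_1,B)$ then lies in $\ker C$, and (5) shows that the state modulo this subspace is independent of the input. For $x_c(0)=x_r(s)$, it follows that $Cx_c(t)=Cx_r(t+s)$. Local tracking and periodicity force $Cx_r(t+s)=Cx_r(t)$ for all small $s$, contrary to (A). The remaining parts of Assumption 2 follow from (4).

*Case (B):* Controllability gives $C_i(sI-M_i)^{-1}B\not\equiv0$ for all $i$, and thus Assumption 2. Choose $[t_1,t_2]\subset(0,T)$ on which the reference lies in the interior of some $P_i$. Apply there the minimum-energy input which steers $\dot z=M_iz+B\nu$ to zero, and $\nu=0$ elsewhere. This input is linear in $z(t_1)$. For small $z(0)$, the plant thus remains in $P_i$ on $[t_1,t_2]$, and $z(T)=0$. Lemma 1 gives local trackability.

In both cases, Theorem 2 yields the equivalence. For $\operatorname{rank}G=2$, Corollary 1 applies. If $\operatorname{rank}B=n_x$, then $x_r(0)$ is a controlled equilibrium.

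Finally, let $\operatorname{rank}B=n_x-1$, and choose $v\ne0$ with $v^\top B=0$. The periodic function $v^\top x_r$ has the continuous derivative $v^\top f(x_r)$, which vanishes at a maximizer $t_1$. Hence $x_r(t_1)$ is a controlled equilibrium. The plant can rest there until time $t_1$ and then follow the reference exactly. □

**Remark 2.** The test at the equilibrium has a finite horizon: it suffices to enter the ball of local trackability at one multiple of $T$. In the setting of [8], it is passed whenever the adjacency assumption holds for the *single* solution starting in a controlled equilibrium. In case (A), the correction can be set to zero near the reference, so the controller of [8] is retained there. □

## 6 Examples

### 6.1 A Plant with a Non-Stabilizable Mode

Consider, on the fan of quadrants in the $(x_1,x_2)$-plane:

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_3+\max(x_1,0)-\max(x_2,0).$$

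Let the reference be the periodic solution with $x_1=\cos t$ and $x_2=\sin t$. In the third quadrant, the eigenvalue $1$ is uncontrollable. Thus no gains satisfy (4) or the common Lyapunov condition of [15].

Here $H=1$ and $g(y)=\max(y_1,0)-\max(y_2,0)$. Both conditions of Theorem 1 hold, so the reference is $\gamma$-trackable for every $\gamma$. If the two maxima are added instead, then $g\ge0$, and Condition 1 shows that no periodic reference is trackable.

### 6.2 Necessity of the Test at the Equilibrium

**Proposition 1.** *A single-input plant with $n_x=4$ and a periodic reference with non-constant switching output exist for which all hypotheses of Theorem 1 in [8] except adjacency hold with $K_i=0$ and $w_i=0$, while the reference is not approachable from $x_c(0)=0$.*

*Proof. Step 1: The plant.* Let $Cx=(x_1,x_2)^\top$, $\omega=(x_2,x_3,x_4)^\top$, $e_1=(1,0,0)^\top$, and:

$$E_+=\begin{bmatrix}-2&0.64&0.88\\0&0&1\\0&-1.3&-0.1\end{bmatrix},\qquad E_-=\begin{bmatrix}-0.8&0.64&0.88\\0&0&1\\1&-1.3&-0.1\end{bmatrix}.$$

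Their characteristic polynomials are $(s+2)(s^2+0.1s+1.3)$ and $s^3+0.9s^2+0.5s+0.4$, which are both Hurwitz. The common lower right $2\times2$ block has a Lyapunov matrix $Q'$. By a Schur complement, $Q=\operatorname{diag}(1,Q')$ is a common Lyapunov matrix of $\tilde E_\pm=E_\pm-ke_1e_1^\top$ for a sufficiently large $k>0$. With $\pm$ chosen as the sign of $x_2$, define the continuous system:

$$\dot x_1=-x_1+u,\qquad\dot\omega=\tilde E_\pm\,\omega+e_1\max\big(x_1,\ k\min(x_2,0)\big).\tag{14}$$

*Step 2: The reference.* Put $x_2=\sin t$. Let $(x_3,x_4)$ be the periodic solution of the last two equations, which are driven by:

$$x_2^-:=\min(\sin t,0)=\frac{\sin t}{2}-\frac1\pi+\frac2\pi\sum_{j\ge1}\frac{\cos2jt}{4j^2-1}.$$

Define $h:=\dot x_2+2x_2-(1.2x_2^-+0.64x_3+0.88x_4)$, so that $\dot\omega=E_\pm\omega+e_1h$. The bracket is the periodic response to $x_2^-$ of:

$$W(s)=\frac{1.2s^2+s+2.2}{s^2+0.1s+1.3}.$$

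Since $W(\mathrm i)=4+2\mathrm i$, the first harmonic of $h$ vanishes. Moreover, $W(0)=22/13$. The bound $|W(\mathrm i\vartheta)|^2\le2$ is equivalent to $0.56\vartheta^4-0.9\vartheta^2-1.46\ge0$, which holds for $\vartheta\ge2$. With $\sum_{j\ge1}(4j^2-1)^{-1}=\frac12$, it follows that:

$$h(t)\ge\big(22/13-\sqrt2\big)/\pi>0 .$$

For $x_1:=h+kx_2$, the maximum in (14) equals $x_1$. A periodic reference is thus obtained with the piecewise continuous input $u_r=\dot x_1+x_1$. It stays in the interior of a convex sector $x_1-kx_2\ge\varepsilon|x_2|$ with $0<\varepsilon<k$. Splitting this sector along $x_2=0$ gives two polytopes, each with dwell time $T_{min}=\pi$.

*Step 3: The inequalities (4).* The block $\partial\dot\omega/\partial\omega$ equals $E_-$ in the sector $\Omega=\{x_1\le kx_2\le0\}$, and $\tilde E_\pm$ elsewhere. The plant is now modified inside $\Omega$, which the reference does not visit.

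The pair $(E_-,e_1^\top)$ is observable, and the monic Hurwitz cubics form a path-connected set. Hence a continuous path $L(\theta)$, $\theta\in[0,1]$, from $-ke_1$ to $0$ exists such that all matrices $E(\theta)=E_-+L(\theta)e_1^\top$ are Hurwitz. Solving Lyapunov equations with a fixed right-hand side gives continuous Lyapunov matrices $Q(\theta)$ with $Q(0)=Q$.

By compactness, some $\sigma\in(0,2)$ is a strict decay rate, in the sense of (4), for all pairs $(E(\theta),Q(\theta))$ and for $(\tilde E_+,Q)$. Fix $\rho\in(1,e^{\sigma\pi})$. For a large integer $J$ and all $|\theta-\theta'|\le1/J$:

$$E(\theta')^\top Q(\theta)+Q(\theta)E(\theta')\prec-\sigma Q(\theta),\qquad Q(\theta)\prec\rho\,Q(\theta').$$

Let $\Phi:[-1/k,0]\to\mathbb R^3$ be continuous and piecewise affine, with successive slopes

$$L(0),\,L(1/J),\,\dots,\,L(1),\,\dots,\,L(1/J),\,L(0).$$

Make all pieces except the middle one short. Since $L(1)=0$, an arbitrarily small change of the middle slope lets $\Phi$ vanish at both ends, and the strict inequalities persist. Inside $\Omega$, add $|x_1|\,\Phi(x_2/|x_1|)$ to $\dot\omega$. The vector field remains continuous and linear on sectors, and its blocks in $\Omega$ run through the matrices $E(j/J)$, up to that small change.

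Assign $Q(j/J)$ to these sectors and $Q$ to all others. The full matrices $M_i$ are block triangular with leading entry $-1$. Adding one common, sufficiently large leading diagonal entry to all Lyapunov matrices therefore yields (4). A further subdivision of the unvisited sectors preserves (4) and makes all unions of adjacent polytopes convex.

*Step 4: The obstruction.* On the set $\{x_2\ge0,\ x_3=x_4=0\}$, the dynamics reads:

$$\dot x_2=-(2+k)x_2+\max(x_1,0),\qquad\dot x_3=\dot x_4=0 .$$

This set contains the origin and is invariant for every input. Since $x_{r,2}=\sin t$, the tracking error is at least one once in every period. □

**Remark 3.** If the input matrix of this example is replaced by $B=I$, the law (2) with the same gains and $\nu=0$ still fails from the origin. Theorem 3, however, now guarantees global exponential tracking. The correction is thus needed in general, even if $\operatorname{rank}G=2$. □

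## 7 Conclusion

For fans and references with non-constant switching output, the adjacency assumption of [8] can be replaced by a necessary and sufficient test at one equilibrium, once a sampled correction is added to the control law. The test is automatically passed in the plane and for right-invertible switching outputs, and it can fail for single-input plants of order four. For right-invertible outputs, the attainable convergence rates have been characterized exactly on general polyhedral partitions.

Three limitations remain. Continuity after feedback is assumed throughout. The correction is obtained by compactness, without a bound on the number of stored signals. Finally, it is not decided here whether the test is automatically passed for single-input plants of order three.

## References

1. Brammer, R.F.: Controllability in linear autonomous systems with positive controllers. SIAM J. Control 10 (1972)
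2. Camlibel, M.K., Heemels, W.P.M.H., Schumacher, J.M.: Algebraic necessary and sufficient conditions for the controllability of conewise linear systems. IEEE Trans. Autom. Control 53, 762–774 (2008)
3. Camlibel, M.K., Heemels, W.P.M.H., Schumacher, J.M.: A full characterization of stabilizability of bimodal piecewise linear systems with scalar inputs. Automatica 44, 1261–1267 (2008)
4. Carmona, V., Freire, E., Ponce, E., Torres, F.: The continuous matching of two stable linear systems can be unstable. Discrete Contin. Dyn. Syst. 16 (2006)
5. Clarke, F.H., Ledyaev, Y.S., Sontag, E.D., Subbotin, A.I.: Asymptotic controllability implies feedback stabilization. IEEE Trans. Autom. Control 42 (1997)
6. Coron, J.-M., Trélat, E.: Global steady-state controllability of one-dimensional semilinear heat equations. SIAM J. Control Optim. 43 (2004)
7. Fiore, D., Hogan, S.J., di Bernardo, M.: Contraction analysis of switched Filippov systems via regularization. arXiv:1507.07126
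8. Hanke, N., Liu, Z., Stursberg, O.: Synthesis of limit cycles and reference tracking via switching affine systems. arXiv:2605.06181 (2026)
9. Jurdjevic, V., Kupka, I.: Control systems subordinated to a group action: accessibility. J. Differ. Equ. 39 (1981)
10. Pavlov, A., Pogromsky, A., van de Wouw, N., Nijmeijer, H.: On convergence properties of piecewise affine systems. Int. J. Control 80 (2007)
11. Rudin, W.: Functional Analysis, 2nd edn., Theorem 5.5. McGraw-Hill (1991)
12. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer (2012)
13. Thuan, L.Q., Camlibel, M.K.: Controllability and stabilizability of a class of continuous piecewise affine dynamical systems. SIAM J. Control Optim. 52 (2014)
14. Trentelman, H.L., Stoorvogel, A.A., Hautus, M.: Control Theory for Linear Systems. Springer (2001)
15. van de Wouw, N., Pavlov, A.: Tracking and synchronisation for a class of PWA systems. Automatica 44 (2008)
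16. Waitman, S., et al.: Incremental analysis of nonlinear systems with efficient methods for piecewise-affine systems. arXiv:1611.08322
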